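\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\TEST}{\textsc{Test}}
\newcommand{\SWAP}{\textsc{Swap}}

\begin{document}

\title{\bf Lower bounds for planar 3-dimensional assignment problems
with few Monge layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem $p$-P3AP asks for $p$ pairwise disjoint permutations of
$\{1,\ldots,n\}$ of minimum total cost, where each permutation has its
own cost matrix. \'Custi\'c, Klinz and Woeginger gave a dynamic program
that needs $2^{O(p^2)}n$ steps when all $p$ matrices are Monge matrices.

We prove that the quadratic exponent is optimal under the Exponential
Time Hypothesis. Under the Strong Exponential Time Hypothesis the
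dependence on $p$ cannot be reduced to $2^{(1/4-\varepsilon)p^2}$. Both
bounds hold for distribution arrays with 0-1 densities. They also hold
when the layers are multiples of a single Monge matrix, for any
polynomial-time computable choice of distinct positive integer
multipliers, although equal multipliers give a network flow problem.
Finally we show, without any complexity assumption, that for odd $p$ and
$n$ at least a constant times $p^7$, a linear program that is exact on
all distribution arrays needs $2^{\Omega(p^2)}$ inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $C=(c_{ijk})$ be an $n\times n\times p$ array with $p\le n$. The
matrices obtained by fixing $k$ are its \emph{layers}. The
\emph{$p$-layer planar 3-dimensional assignment problem} $p$-P3AP is
\[
\min\ \sum_{k=1}^p\sum_{i=1}^n c_{i\varphi_k(i)k},
\]
where $\varphi_1,\ldots,\varphi_p$ range over the permutations of
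$\{1,\ldots,n\}$ with $\varphi_k(i)\ne\varphi_l(i)$ for all $i$ and all
$k\ne l$. By a result of Frieze~\cite{F83}, two layers already make the
problem NP-hard.

A matrix $M$ is a \emph{Monge matrix} if
$m_{ij}+m_{i'j'}\le m_{ij'}+m_{i'j}$ whenever $i<i'$ and $j<j'$. An array
all of whose layers are Monge matrices is a \emph{layered Monge array}.
We will work with two small subclasses.

\begin{definition}
$C$ is a \emph{distribution array} with \emph{density} $\delta\ge0$ if
\[
c_{ijk}=-\sum_{i'\le i}\ \sum_{j'\le j}\ \sum_{k'\le k}\delta_{i'j'k'}.
\]
$C$ has \emph{proportional Monge layers} with \emph{weights}
$w_1,\ldots,w_p>0$ if $c_{ijk}=w_km_{ij}$ for a Monge matrix $M$.
\end{definition}

{\bf Known results.}
\'Custi\'c, Klinz and Woeginger~\cite{CKW14} proved that on a layered
Monge array some optimal solution satisfies $|\varphi_k(i)-i|\le2p-2$
for all $i$ and $k$. They derived a dynamic program whose states are
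$(4p-4)$-tuples of subsets of $\{1,\ldots,p\}$. Counting its states and
transitions gives $2^{4p^2+O(p\log p)}n$ steps. They also noted that the
case of equal layers is a network flow problem.

For unbounded $p$ they obtained NP-hardness on layered Monge arrays by
adding one fixed Monge matrix to every layer of a general instance. This
device does not apply to distribution arrays, in which the differences
between consecutive layers must be Monge as well, and that class was
left open in~\cite{CKW14}. Wei{\ss} et al.~\cite{WKSW16} have a linear
time algorithm for fixed parameters, and NP-hardness otherwise, for a
related problem on nearly Monge arrays. We know of no published lower
bound that matches the exponent $p^2$.
\smallskip

{\bf Related lower bounds.}
A feasible solution of the $p$-P3AP is an edge colouring of a
$p$-regular bipartite graph. Turner~\cite{T15} showed that bipartite
edge colouring is NP-complete if each edge has a lower bound on its
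colour. The closest result to ours is due to Kowalik and
Soca{\l}a~\cite{KS18}. Under the Exponential Time Hypothesis (ETH) they
exclude time $2^{o(n^2)}$ for list edge colouring of simple graphs on
$n$ vertices. Their reduction uses quadratically many colours and
freely chosen lists. Like them we store truth values on two-coloured
paths. Checking one clause after another along a bundle of long paths
is a scheme of Lokshtanov, Marx and Saurabh~\cite{LMS18}. The task here
is to run about $p^2/4$ such paths with only $p$ colours, and to make
them interact through lower bounds that grow monotonically away from
the diagonal.
\medskip

{\bf Results and organization of the paper.}
Section~\ref{sec:prel} expresses monotone lower bounds by distribution
arrays. Section~\ref{sec:machine} shows that such bounds can force a
solution to simulate a simple machine with $(p^2-1)/4$ bits of memory.

Section~\ref{sec:hard} contains the main results. Even if an arbitrary
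polynomial factor is allowed, the dependence on $p$ cannot be
$2^{o(p^2)}$ under ETH, and it cannot be $2^{(1/4-\varepsilon)p^2}$
under the Strong Exponential Time Hypothesis (SETH). There is no
polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. We
prove this first for distribution arrays with 0-1 densities. We then
prove it for proportional Monge layers with any polynomial-time
computable distinct positive integer weights. Thus under SETH the
exponent of the dynamic program can be improved by a factor of at most
$16+o(1)$. We do not determine the best constant between $1/4$ and $4$.

Section~\ref{sec:lp} gives an unconditional bound $2^{\Omega(p^2)}$, for
odd $p$ and large enough $n$, on the size of linear programs that are
exact on distribution arrays.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and complexity assumptions}

We write a feasible solution as an $n\times n$ table $L$ in which each
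\emph{line} (row or column) contains each of the symbols $1,\ldots,p$
once. All other cells are empty. It is convenient to number the symbols
backwards, so that $L(i,j)=k$ means $\varphi_{p+1-k}(i)=j$. The
\emph{offset} of the cell $(i,j)$ is $|i-j|$. The \emph{excess} of $L$
is its cost minus $\sum_{i,k}c_{iik}$.

We use the following consequences of ETH and SETH~\cite{IP01}. Let $\Phi$
be a formula in conjunctive normal form with $N$ variables and length
$|\Phi|$. Under ETH its satisfiability cannot be decided in time
$2^{o(N)}|\Phi|^{O(1)}$. Under SETH it cannot be decided in time
$2^{(1-\varepsilon)N}|\Phi|^{O(1)}$ for any $\varepsilon>0$. Fortnow and
Santhanam~\cite{FS11} proved that, unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial time algorithm
maps every such $\Phi$ to an equivalent instance of size $N^{O(1)}$ of
some fixed problem.

\subsection{Thresholds and distribution arrays}

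For a cell $e=(u,v)$ off the diagonal define the quadrant
\[
Q(e)=\begin{cases}
\{(i,j): i\le u,\ j\ge v\}&\text{if }u<v,\\
\{(i,j): i\ge u,\ j\le v\}&\text{if }u>v.
\end{cases}
\]
All other cells of $Q(e)$ have a larger offset than $e$.

\begin{definition}
A \emph{threshold matrix} $f$ assigns to each cell a value in
$\{1,\ldots,p+1\}$ such that $f=1$ on the diagonal and $f(e')\ge f(e)$
whenever $e'\in Q(e)$. A solution $L$ \emph{respects $f$ at $e$} if $e$
is empty or $L(e)\ge f(e)$. It \emph{respects $f$} if it does so at
every cell.
\end{definition}

\begin{lemma}\label{lem:dist}
\begin{itemize}
\item[(i)] Let $e$ be off the diagonal and let $2\le\theta\le p+1$.
There is a distribution array, whose density is $1$ at one position and
$0$ elsewhere, for which the excess of any solution is the number of
cells of $Q(e)$ holding a symbol smaller than $\theta$.
\item[(ii)] From a threshold matrix $f$ one can compute in polynomial
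time a distribution array with 0-1 density for which the excess is $0$
on solutions that respect $f$, and at least $1$ on all other solutions.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $e=(u,v)$ with $u<v$, and put the density at
$(u+1,v,p+2-\theta)$. The cost of $L$ is minus the number of entries
smaller than $\theta$ in the cells $(i,j)$ with $i>u$ and $j\ge v$. The
columns $j\ge v$ contain $(\theta-1)(n-v+1)=-\sum_{i,k}c_{iik}$ such
entries in total, and the remaining ones lie in $Q(e)$. The case $u>v$
is symmetric.

(ii) Put density $1$ at every position that (i) provides for a pair
$(e,f(e))$ with $f(e)\ge2$. The excess is a sum of nonnegative integers.
It vanishes if and only if no $Q(e)$ contains a symbol smaller than
$f(e)$. By the monotonicity of $f$ this means that $L$ respects $f$.
\end{proof}

\section{Simulating a machine along the diagonal}\label{sec:machine}

From now on $p=2T+1$ with $T\ge3$. The idea is to force the symbols $2t$
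and $2t+1$ into the cells of offset $t$. Viewed as edges between rows
and columns, these cells form $2t$ paths. Each path has two alternating
colourings and so stores one bit. Lowering two suitable thresholds lets
paths of offset $t$ control paths of offset $t+1$.

\subsection{The machine}

A \emph{state} consists of 0-1 words $s_1,\ldots,s_T$, where the word
$s_t$ of \emph{level} $t$ has length $2t$. The state is \emph{balanced}
if each $s_t$ contains $t$ ones. The word $s_t$ has a \emph{descent} at
$r$ if $s_t(r)=1$ and $s_t(r+1)=0$. A \emph{program} is a sequence of
instructions of two kinds.
\begin{itemize}
\item $\TEST(t,r,v)$ leaves the state unchanged. It is \emph{passed} if
$s_t(r)=v$. Each test is declared either \emph{hard} or \emph{soft}.
\item $\SWAP(t,r,q)$ is available for $1\le t<T$, $1\le r<2t$ and
$1\le q<2t+2$ with $r\equiv q\pmod2$. If $s_t$ has a descent at $r$, the
machine may exchange $s_{t+1}(q)$ and $s_{t+1}(q+1)$, but it need not do
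so. Without such a descent nothing happens.
\end{itemize}
A \emph{run} of a program with $\ell$ instructions is a sequence of
states $s^0,\ldots,s^\ell$ that follows the instructions and passes all
hard tests. The initial state $s^0$ is arbitrary.

\subsection{The threshold matrix of a program}

Fix a program with $\ell$ instructions and any $n\ge(2\ell+2)p^2$. For
the $\nu$-th instruction choose $j_\nu$ with
$2\nu p^2\le j_\nu<(2\nu+1)p^2$ and $j_\nu\equiv r\pmod{2t}$. For a swap
we also require $j_\nu\equiv q\pmod{2t+2}$. This is possible by the
Chinese remainder theorem, since $r\equiv q\pmod 2$ and $2t(t+1)<p^2$.

The two \emph{corners} are the sets of cells $\{1,\ldots,3p\}^2$ and
$\{n-3p+1,\ldots,n\}^2$. A line is \emph{inner} if it meets no corner.
We put $f=1$ on the diagonal and in the corners. Every other cell of
offset $d$ gets $f=\min\{2d,p+1\}$, with the following exceptions, in
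which $j=j_\nu$.
\begin{itemize}
\item The \emph{test cell} of $\TEST(t,r,v)$ is $(j-t,j)$ if $v=1$, and
$(j+t,j)$ if $v=0$. If the test is hard, the threshold of this cell is
raised to $2t+1$.
\item The \emph{gate} of $\SWAP(t,r,q)$ is the set of four cells
$\{j-t,j+t+1\}\times\{j,j+1\}$. We say that it has level $t$. Its
\emph{near cells} $(j-t,j)$ and $(j+t+1,j+1)$ have offset $t$. Its
\emph{far cells} $(j-t,j+1)$ and $(j+t+1,j)$ have offset $t+1$. The
thresholds of the far cells are lowered to $2t+1$.
\end{itemize}
Outside the corners, a cell of offset $d\in\{1,\ldots,T\}$ has a
threshold between $2d-1$ and $2d+1$. Moreover, if $e$ is outside the
corners then so is all of $Q(e)$. Hence $f$ is a threshold matrix. The
choice of the $j_\nu$ gives the following separation property.
\begin{itemize}
\item[(S)] A line whose index is within distance $p$ of $j_\nu$ is inner
and meets no gate or test cell of another instruction.
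\end{itemize}

For a solution $L$ let $B_t$ be the set of cells that hold one of the
symbols $1,\ldots,2t+1$.

\begin{lemma}\label{lem:rigid}
Let $0\le t\le T$, and let $L$ respect $f$ at all cells of offset larger
than $t$. Then each gate of level $t$ meets $B_t$ either exactly in its
near cells or exactly in its far cells. A cell that lies on an inner
line and in no gate of level $t$ belongs to $B_t$ if and only if its
offset is at most $t$.
\end{lemma}

\begin{proof}
On an inner line, $B_t$ can contain only cells of offset at most $t$ and
far cells of gates of level $t$. The line has $2t+1$ cells in $B_t$ and
$2t+1$ cells of offset at most $t$. This settles the inner lines that
meet no gate of level $t$.

Now take one of the four lines of a gate of level $t$. It has $2t$ cells
of offset at most $t$ outside the gate. By (S), the second line through
such a cell is inner and meets no gate, so all these cells are in $B_t$.
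Thus $B_t$ contains exactly one cell of the gate in each of the four
lines, which leaves the two stated possibilities.
\end{proof}

We call a gate of level $t$ \emph{switched} if its far cells are in
$B_t$. Because of their threshold, both far cells then hold $2t+1$. The
near cells hold symbols from $\{2t+2,2t+3\}$, by the lemma for $t+1$. To
\emph{toggle} a gate means to exchange its two entries in each of its
two rows, see Figure~\ref{fig:gate}.

\begin{figure}[h]
\[
\begin{array}{r|c|c|}
 &j&j+1\\ \hline
j-2&4& \\ j-1&\mathbf3&\mathbf5\\ j&1&2\\
j+1&2&1\\ j+2&\mathbf4&\mathbf3\\ j+3& &5\\ \hline
\end{array}
\qquad\longleftrightarrow\qquad
\begin{array}{|c|c|}
j&j+1\\ \hline
4& \\ \mathbf5&\mathbf3\\ 1&2\\ 2&1\\ \mathbf3&\mathbf4\\ &5\\ \hline
\end{array}
\]
\caption{Toggling a gate of level 1, with only the symbols up to 5
shown. Two bits of level 2 change here, which causes the repeated
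symbols on the left. On the right the gate is switched.}
\label{fig:gate}
\end{figure}

Row $i$ is \emph{standard} with bits $b_1(i),\ldots,b_T(i)$ if
\[
L(i,i)=1,\qquad L(i,i+t)=2t+b_t(i),\qquad L(i,i-t)=2t+1-b_t(i)
\]
for $t=1,\ldots,T$. If the rows $j-t$ and $j+t$ are standard, then the
two cells of offset $t$ in column $j$ hold different symbols if and only
if
\begin{equation}\label{eq:col}
b_t(j-t)=b_t(j+t).
\end{equation}
Put $j_0=-\infty$ and $j_{\ell+1}=\infty$, and read the positions of
$s_t$ modulo $2t$. A solution \emph{encodes} a run if its inner rows are
obtained, by toggling some gates, from the standard rows with
\begin{equation}\label{eq:enc}
b_t(i)=s^\nu_t(i+t)\qquad\text{for } j_\nu<i\le j_{\nu+1}.
\end{equation}
In that case the cell of $\TEST(t,r,v)$ holds $2t+1$ if the test is
passed, and $2t$ otherwise.

\begin{proposition}\label{prop:sim}
\begin{itemize}
\item[(i)] Every solution that respects $f$ encodes a run.
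\item[(ii)] Every run with a balanced initial state is encoded by a
solution that respects $f$, and whose switched gates are exactly those
at which the state changes.
\end{itemize}
\end{proposition}

\begin{proof}
We start with a local computation. Take standard rows given
by~\eqref{eq:enc} for some sequence of states. Let the $\nu$-th
instruction be $\SWAP(t,r,q)$, let $j=j_\nu$, and toggle its gate. Then
\begin{itemize}
\item[(a)] the far cells hold $2t+s_t^{\nu-1}(r)$ and
$2t+1-s_t^{\nu}(r+1)$;
\item[(b)] the two entries from $\{2t+2,2t+3\}$ in column $j$ are
$2t+2+s_{t+1}^{\nu-1}(q)$ and $2t+2+s_{t+1}^{\nu-1}(q+1)$;
\item[(c)] the two such entries in column $j+1$ are
$2t+3-s_{t+1}^{\nu}(q)$ and $2t+3-s_{t+1}^{\nu}(q+1)$.
\end{itemize}
The entries in (b) lie in the rows $j-t-1$ and $j-t$, and those in (c)
lie in the rows $j+t+1$ and $j+t+2$.

(i) Toggle all switched gates of $L$. By Lemma~\ref{lem:rigid} all inner
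rows become standard. Toggling a switched gate of level $t$ leaves one
symbol $2t+1$ in each of its two columns, and otherwise moves only the
symbols $2t+2$ and $2t+3$. Hence \eqref{eq:col} holds for inner rows
$j\pm t$ unless $j$ is a column of a switched gate of level $t-1$. In
the exceptional case $j\in\{j_\nu,j_\nu+1\}$ for some $\nu$, and so
$j-t\le j_\nu<j+t$.

It follows that \eqref{eq:enc} consistently defines states
$s^0,\ldots,s^\ell$. The states $s^{\nu-1}$ and $s^\nu$ can differ only
if instruction $\nu$ is some $\SWAP(t,r,q)$ with a switched gate, and
then only in the positions $q,q+1$ of level $t+1$. In this case both far
cells hold $2t+1$, so by (a) there is a descent at $r$. By (b) and (c)
the two positions hold different bits before the instruction and also
after it. So they are either kept or exchanged. Finally, the raised
thresholds ensure that all hard tests are passed.

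(ii) Define standard rows by \eqref{eq:enc} for all integers $i$, and
toggle the gates at which the state changes. Before toggling,
\eqref{eq:col} fails only in the two columns of each such gate, and only
for the level that changes. At such a gate there is a descent, and two
different bits are exchanged. By (a)--(c), after toggling both far cells
hold $2t+1$ and both columns contain each symbol once. Now keep only the
entries that lie on an inner line. They respect $f$, and all inner lines
are complete. It remains to fill the corners, where $f=1$. We treat the
first corner; the second is symmetric.

Put $h=3p$. The symbol $1$ does not yet occur in any of the first $h$
rows or columns. Consider the symbol $2t+b$ with $b\in\{0,1\}$. Among the
first $h$ rows, it occurs in the rows $i>h-t$ with $b_t(i)=b$. Let $x$ be
their number. Among the first $h$ columns, it occurs in the columns
$i-t$ with $h<i\le h+t$ and $b_t(i)=1-b$. As $s^0$ is balanced, exactly
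$t$ of the bits $b_t(h-t+1),\ldots,b_t(h+t)$ equal $b$. The number of
these columns is therefore $t-(t-x)=x$.

So each symbol is missing from equally many rows and columns of the
corner, and from at least $2p$ of each. Insert the symbols one after
another. A line that misses the current symbol has at most $p-1$ filled
cells. The empty cells between the rows and columns that miss it thus
form a bipartite graph with equal sides, in which each vertex is
adjacent to at least half of the other side. By Hall's theorem it has a
perfect matching, and we place the symbol there.
\end{proof}

\subsection{A program that checks clauses}

Let $T=\mu+6$ with $\mu\ge1$, so that $p=2\mu+13$. Take disjoint ordered
groups of variables $X_6,\ldots,X_{T-1}$ with $|X_t|=2t-10$. Together
they contain $\mu(\mu+1)$ variables. A truth assignment is
\emph{balanced} if it makes exactly half of each group true.

\begin{proposition}\label{prop:prog}
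For a formula $\Phi$ in conjunctive normal form on these variables, one
can construct in polynomial time a program with $O(p|\Phi|)$
instructions and one soft test per clause such that the following holds.
\begin{itemize}
\item[(i)] For every run there is a truth assignment that satisfies all
clauses whose tests are passed.
\item[(ii)] For every balanced truth assignment there is a run with a
balanced initial state that passes exactly the tests of the satisfied
clauses.
\end{itemize}
\end{proposition}

\begin{proof}
The program begins with hard tests which ensure that on each level
$t\ge5$ the first ten bits are
\[
0\,1\,0\,0\ \ 1\,0\,1\,1\,0\,1 .
\]
For $6\le t<T$ the initial bits in the positions $11,\ldots,2t$ are the
values of the variables in $X_t$. The program will only permute the
first three bits of a level among themselves, and it never changes the
fourth. We call a level \emph{off} if it starts with $0100$, and
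\emph{on} if it starts with $1000$ or $0010$. A level is on if and only
if it has a descent at $1$ or at $3$. The bits from position $5$ onwards
will be moved on only one level at a time, and they are restored
afterwards.

The initial pattern has descents at $5$ and at $8$, one of each parity.
So for $t\ge6$ and any $q<2t$, one of $\SWAP(t-1,5,q)$ and
$\SWAP(t-1,8,q)$ permits the exchange of $s_t(q)$ and $s_t(q+1)$ without
further condition. We call this a \emph{free swap}. Suppose that one of
the two positions is known to hold $v$ in every run. A free swap,
followed by a hard test that the other position holds $v$, then always
has the effect of exchanging the two bits. By repeating this we can
\emph{carry} a known bit along the word, and later carry it back.

The clauses are processed one after another, each starting with all
levels off. For a clause we perform the following steps for
$t=6,\ldots,T-1$.
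\begin{enumerate}
\item Treat in turn each literal of the clause whose variable $x$ lies
in $X_t$, say in position $u$. For the literal $x$, carry the $0$ from
position $9$ to position $u$, which moves $x$ to position $u-1$. For the
literal $\neg x$, carry the $1$ from position $10$ to position $u-1$. In
both cases there is now a descent at $u-1$ if and only if the literal is
true. Issue $\SWAP(t,u-1,q)$ with the $q\in\{1,2\}$ of the right parity,
and carry the known bit back.
\item Issue $\SWAP(t,1,1)$ and $\SWAP(t,3,1)$.
\end{enumerate}
These steps can leave level $t+1$ on if and only if level $t$ is on or
the clause has a true literal in $X_t$. Level $6$ is always off. Hence
level $T$ can end up on if and only if the clause is satisfied. We now
issue the soft test $\TEST(T,2,0)$, which is passed exactly if level $T$
is on. Then we turn each level $t\ge7$ off again, using free swaps at
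$q=1$ and $q=2$ and the hard test $\TEST(t,2,1)$.

This proves (i). For (ii), start from the given assignment and fill the
levels $1,\ldots,4$ and the rest of level $T$ with balanced words. The
initial pattern contains five ones, so this state is balanced. Each
literal and each clause takes $O(p)$ instructions.
\end{proof}

\section{Intractability results}\label{sec:hard}

We consider the decision version of the $p$-P3AP, which asks for a
solution whose cost is at most a given bound. The binary encoding length
of an instance $I$ is denoted by $|I|$.

\subsection{Distribution arrays}

\begin{theorem}\label{thm:dist}
For the $p$-P3AP on distribution arrays with 0-1 density the following
statements hold.
\begin{itemize}
\item[(i)] Under SETH it cannot be solved in time
$2^{(1/4-\varepsilon)p^2}|I|^{O(1)}$ for any $\varepsilon>0$.
\item[(ii)] Under ETH it cannot be solved in time
$2^{o(p^2)}|I|^{O(1)}$.
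\item[(iii)] It has no kernel of size polynomial in $p$, unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the program of Proposition~\ref{prop:prog} and declare all its
tests hard. Apply Lemma~\ref{lem:dist}(ii) to its threshold matrix, with
$n=O(p^3|\Phi|)$, and ask for a solution of excess $0$. By
Proposition~\ref{prop:sim} this polynomial time construction has the
following property.
\begin{itemize}
\item[(R)] The instance has $p=2\mu+13$ layers. If $\Phi$ has a balanced
satisfying assignment, the answer is yes. If $\Phi$ is unsatisfiable,
the answer is no.
\end{itemize}
The rest of the proof uses only (R).

Let $\Phi$ be any formula with $N$ variables. Choose the least $\mu$ with
$\mu(\mu+1)\ge N$ and fill the groups up with unused variables. Then
$p=2\sqrt N+O(1)$. We use Knuth's observation~\cite{K86} that every 0-1
word of even length becomes balanced when a suitable prefix is
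complemented. Indeed, as the prefix grows, the number of ones moves in
unit steps from its initial value to the initial number of zeros.

For every choice of one prefix in each group, negate the variables of
these prefixes throughout $\Phi$. This gives at most $p^\mu=2^{o(N)}$
formulas. If $\Phi$ is satisfiable, one of them has a balanced satisfying
assignment. Otherwise all of them are unsatisfiable. By (R), an algorithm
as in (i), with $\varepsilon<1/4$, would decide $\Phi$ in time
$2^{(1-4\varepsilon)N+o(N)}|\Phi|^{O(1)}$. An algorithm as in (ii) would
decide it in time $2^{o(N)}|\Phi|^{O(1)}$.

For (iii), choose the least $\mu$ with $\mu(\mu+1)\ge2N$ and let the
variables of $\Phi$ occupy at most half of each group. Every assignment
then extends to a balanced one. So (R) gives a single instance that is
equivalent to $\Phi$ and has $p=O(\sqrt N)$. A polynomial kernel would
compress it to size $N^{O(1)}$, and \cite{FS11} applies.
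\end{proof}

The last paragraph also shows that the problem is NP-hard when $p$ is
part of the input.

\subsection{Proportional Monge layers}

With equal weights, proportional layers give a network flow problem. We
now show that distinct weights bring back the quadratic exponent. The
weights may be $w_k=k$, or $w_k=2^k$, or the almost equal numbers
$w_k=2^p+k$.

\begin{theorem}\label{thm:prop}
For every $p$ let pairwise distinct positive integers $w_1,\ldots,w_p$
be prescribed, computable in time polynomial in $p$. Then statements
(i)--(iii) of Theorem~\ref{thm:dist} hold for the $p$-P3AP on the arrays
$c_{ijk}=w_km_{ij}$, where $M$ is a nonnegative integer Monge matrix
encoded in binary.
\end{theorem}

\begin{proof}
It suffices to establish (R). Reorder the layers so that symbol $k$ has
weight $z_k$, where $z_1>\cdots>z_p>0$. For a solution $L$ put
$\zeta(e)=z_{L(e)}$, and put $\zeta(e)=0$ if $e$ is empty. The cost of
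$L$ is $\sum_{i,j}m_{ij}\zeta(i,j)$. We will enforce the thresholds one
offset at a time, from the outside inwards, by affine functions of
$\zeta$. A weighted sum of these functions will define $M$.
\smallskip

\emph{Directing the gates.}
Take the program from the proof of Theorem~\ref{thm:dist} and write each
swap twice in succession. Two copies permit the same changes as one.
Call a run \emph{orderly} if first copies change their two bits only
from $10$ to $01$, and second copies only from $01$ to $10$. Every run
of the old program yields an orderly run of the new one. Let $f$ be the
threshold matrix of the new program. Call a solution \emph{orderly} if it
is built by Proposition~\ref{prop:sim}(ii) from an orderly run.

A far cell $e$ of offset $t$ has two \emph{partners}, namely the other
cell of offset $t$ in its row and the other cell of offset $t$ in its
column. They lie on the same side of the diagonal. By~\eqref{eq:enc}
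they record the same position of $s_t$, one before the swap and one
after it. So if the gate is switched in an orderly solution, the
partners hold $2t$ and $2t+1$, in an order that is fixed by the
direction of the gate. Name them $e'$ and $e''$ in this order. In every
orderly solution the triple $(L(e'),L(e),L(e''))$ is then one of
\begin{equation}\label{eq:triples}
(2t,\,2t+1,\,2t),\qquad(2t+1,\,2t,\,2t+1),\qquad(2t,\,2t-1,\,2t+1).
\end{equation}

\emph{The affine functions.}
We define a list
\begin{equation}\label{eq:list}
g_{n-1},\ldots,g_{T+1},\ g_T,h_T,\ g_{T-1},h_{T-1},\ \ldots,\ g_1,h_1 .
\end{equation}
For $d>T$ let $g_d$ be the sum of $\zeta(e)$ over the cells of offset
$d$ outside the corners.

Now let $1\le t\le T$. For a cell $a$ of offset $t$ put
$\tilde\zeta(a)=\zeta(a)$, unless $a$ is a near cell of a gate. In that
case let $e$ be the far cell in the row of $a$, let $\bar e$ be the
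partner of $e$ in this row, and put
\[
\tilde\zeta(a)=\zeta(a)+\zeta(e)+\zeta(\bar e)-z_{2t+2}-z_{2t+3}.
\]
Call a line \emph{$t$-regular} if it is inner and contains no far cell of
offset $t$. Define
\[
g_t=\sum\bigl(\tilde\zeta(a)+\tilde\zeta(a')-z_{2t}-z_{2t+1}\bigr),
\]
where the sum is over the $t$-regular lines and $a,a'$ are the two cells
of offset $t$ on the line. By (S), every cell of offset $t$ that is
neither a far cell nor in a corner lies on a $t$-regular line.

Put $\Delta=z_{2t}-z_{2t+1}$. For a far cell $e$ of offset $t$ let
$x=(z_{2t}-\zeta(e'))/\Delta$ and $y=(z_{2t}-\zeta(e''))/\Delta$, and
let
\[
\psi(e)=\zeta(e)-z_{2t+1}+(z_{2t-1}-z_{2t})\,x-(z_{2t-1}-z_{2t+1})\,y .
\]
Define
\[
h_t=\sum_{a}\bigl(\zeta(a)-z_{2t+1}\bigr)+\Delta\sum_e\psi(e),
\]
where $a$ runs through the test cells and $e$ through the far cells of
offset $t$. All functions in~\eqref{eq:list} have integer coefficients.
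\smallskip

\emph{Claim. On any solution the first nonzero function in
\eqref{eq:list} is positive. If all functions vanish, the solution
respects $f$. On an orderly solution they all vanish.}

The functions $g_d$ with $d>T$ are nonnegative. They all vanish if and
only if $L$ respects $f$ at the offsets larger than $T$. We continue by
downward induction on $t$. Assume that $L$ respects $f$ at the offsets
larger than $t$, and let $\tilde L$ arise by toggling the switched gates
of level $t$. Apply Lemma~\ref{lem:rigid} for $t$, and for $t+1$ if
$t<T$. The three cells $a,e,\bar e$ above hold the symbols $\tilde L(a)$,
$2t+2$ and $2t+3$ in some order. Hence
$\tilde\zeta(a)=z_{\tilde L(a)}$. Moreover, on every inner line of
$\tilde L$ the cells of offset at most $t$ hold each of $1,\ldots,2t+1$
once. Each term of $g_t$ is therefore nonnegative, and it vanishes if
and only if $\{\tilde L(a),\tilde L(a')\}=\{2t,2t+1\}$.

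Suppose that $g_t=0$. Then all cells of offset $t$, other than far cells
and corner cells, hold a symbol of at least $2t$ in $L$. Test cells and
partners lie in no gate, so they hold $2t$ or $2t+1$. The term of a test
cell in $h_t$ is thus nonnegative, and it vanishes exactly for the symbol
$2t+1$. For a far cell $e$ of offset $t$ we have $x=L(e')-2t$ and
$y=L(e'')-2t$. The cell $e$ belongs to $B_t$ by Lemma~\ref{lem:rigid},
and its symbol differs from those of its partners. There are four cases.
\[
\begin{array}{c|l|l}
(x,y)&\psi(e)&\text{restriction}\\ \hline
(0,0)&\zeta(e)-z_{2t+1}&L(e)\le2t+1\\
(1,1)&\zeta(e)-z_{2t}&L(e)\le2t\\
(0,1)&\zeta(e)-z_{2t-1}&L(e)\le2t-1\\
(1,0)&(\zeta(e)-z_{2t+1})+(z_{2t-1}-z_{2t})&L(e)\le2t-1
\end{array}
\]
So $\psi(e)\ge0$, with equality exactly for the
triples~\eqref{eq:triples}. In each of these $L(e)\ge2t-1=f(e)$. Hence
$h_t\ge0$, and $h_t=0$ implies that $L$ respects $f$ at offset $t$. This
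completes the induction. An orderly solution satisfies~\eqref{eq:col} in
every $t$-regular column, passes all tests, and
satisfies~\eqref{eq:triples}. It therefore meets all the equality
conditions, and the claim follows.
\smallskip

\emph{The Monge matrix.}
Rename the list~\eqref{eq:list} as $F_1,\ldots,F_R$. Choose an integer
$A\ge1$ of polynomial encoding length that bounds the absolute values of
their coefficients, and of their values for $0\le\zeta\le z_1$. Put
$K=8A$, and define $M$ and $\Lambda$ by
\[
\sum_{s=1}^RK^{R-s}F_s=\sum_{i,j}m_{ij}\zeta(i,j)-\Lambda .
\]
As $R<2n$, these integers can be computed in polynomial time. Since
$A/(K-1)<1/2$, the first nonzero $F_s$ determines the sign of the
left-hand side. By the claim, every solution of cost at most $\Lambda$
respects $f$, and orderly solutions have cost $\Lambda$. Together with
Propositions~\ref{prop:sim} and~\ref{prop:prog} this gives (R).

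It remains to check that $M$ is a nonnegative Monge matrix. Cells on the
diagonal or in a corner occur in no $F_s$, so their entries are $0$. Any
other cell, of offset $d$ say, occurs for the first time in $g_d$ or
$h_d$, and it has a positive coefficient there. If this function is
$F_s$, the entry of the cell lies between $\frac12K^{R-s}$ and
$2AK^{R-s}=\frac14K^{R-s+1}$. Its entry is therefore at least twice any
entry of smaller offset.

It suffices to verify
$m_{ij}+m_{i+1,j+1}\le m_{i,j+1}+m_{i+1,j}$ for all $i,j<n$. For $i=j$
the left-hand side is $0$. For $i\ne j$, one cell on the right has a
larger offset than both cells on the left. If this cell is in a corner,
then all four cells are. Otherwise its entry alone is at least the
left-hand side.
\end{proof}

\section{Linear programs for the $p$-P3AP on distribution arrays}
\label{sec:lp}

Identify each solution with its 0-1 vector in
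$\mathbb R^{n\times n\times p}$. A polyhedron $P$ in this space is
\emph{exact} for a class of arrays if, for every $C$ in the class, the
minimum of $\sum c_{ijk}x_{ijk}$ over $P$ is the optimal value of the
$p$-P3AP. We say that $P$ has \emph{size} $\sigma$ if it is an affine
image of a polyhedron defined by $\sigma$ inequalities and any number of
equations.

The dynamic program of~\cite{CKW14} computes a shortest path in an
acyclic graph that does not depend on $C$. Its flow formulation has size
$2^{O(p^2)}n$ and is exact for all layered Monge arrays. The quadratic
exponent is again necessary. The proof combines our simulation with the
factorization method of Yannakakis~\cite{Y91} and Fiorini et
al.~\cite{FMPTW15}. We use the following result of Kaibel and
Weltge~\cite[proof of Theorem~1]{KW15}: the matrix with entries
$(1-\alpha\cdot\beta)^2$, for $\alpha,\beta\in\{0,1\}^N$, is not a sum of
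fewer than $1.5^N$ nonnegative matrices of rank one.

\begin{theorem}\label{thm:lp}
There is a constant $\kappa$ with the following property. Let
$p=2\mu+13$ with $\mu\ge1$, let $n\ge\kappa p^7$, and put
$N=\mu(\mu+1)/2$. Then every polyhedron that is exact for the
$n\times n\times p$ distribution arrays has size at least $1.5^N-N^2-2$.
\end{theorem}

\begin{proof}
Let the variables $\xi_1,\ldots,\xi_N$ occupy half of each group. Apply
Proposition~\ref{prop:prog} to the clauses $(\xi_u)$ for all $u$ and
$(\neg\xi_u\vee\neg\xi_v)$ for all $u<v$, and leave the clause tests
soft. The program has $O(p^5)$ instructions. So for a suitable $\kappa$
it has a threshold matrix $f$ of order $n$.

Let $H$ be the excess given by Lemma~\ref{lem:dist}(ii). For each clause
apply Lemma~\ref{lem:dist}(i) to its test cell $e$ with $\theta=2T+1$,
and call the resulting excess $Y_u$ or $Y_{uv}$, respectively. If $L$
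respects $f$, all other cells of $Q(e)$ are empty. This excess is then
$0$ if the test is passed and $1$ otherwise. For $\alpha\in\{0,1\}^N$
put
\[
G_\alpha=N\,H+\sum_u\alpha_uY_u+2\sum_{u<v}\alpha_u\alpha_vY_{uv}
+1-\sum_u\alpha_u .
\]
On a solution with $H\ge1$ we clearly have $G_\alpha\ge0$. A solution
with $H=0$ encodes a run. Proposition~\ref{prop:prog}(i) then provides
$\beta\in\{0,1\}^N$ with $Y_u\ge1-\beta_u$ and
$Y_{uv}\ge\beta_u\beta_v$, so that
$G_\alpha\ge(1-\alpha\cdot\beta)^2\ge0$. Conversely, every $\beta$
extends to a balanced assignment. Hence there is a solution $L_\beta$
with $G_\alpha(L_\beta)=(1-\alpha\cdot\beta)^2$ for all $\alpha$.

Let $\pi$ be the affine map whose $D\le N^2+1$ coordinates are $H$, the
$Y_u$ and the $Y_{uv}$. Let $P$ be exact and of size $\sigma$. Then
$P'=\pi(P)+\mathbb R^D_{\ge0}$ has size $\sigma+D$. Every nonnegative
combination of the coordinates of $\pi$ is, up to a constant, the cost
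function of a distribution array. It therefore has the same minimum over
$P$ as over the solutions. This has two consequences. First, each
$G_\alpha$, read as a function on $\mathbb R^D$, is nonnegative on $P'$.
Second, each $\pi(L_\beta)$ lies in $P'$, because a separating
inequality would have nonnegative coefficients.

Consider the system of $\sigma+D$ inequalities whose image is $P'$. By
Farkas' lemma, on its feasible set each $G_\alpha$ is a nonnegative
combination of the $\sigma+D$ slacks and the constant $1$. Evaluate these
identities at a fixed preimage of each $\pi(L_\beta)$. This writes the
matrix $\bigl((1-\alpha\cdot\beta)^2\bigr)$ as a sum of $\sigma+D+1$
nonnegative matrices of rank at most one. Hence $\sigma+D+1\ge1.5^N$.
\end{proof}

\end{document}
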